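\documentclass{amsart}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title[Strongly convergent Mann schemes]
{Every strongly convergent Mann scheme for nonexpansive mappings in Hilbert space has an anchor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{47H09, 47H10, 47J26, 47J20, 60J10}
\keywords{Mann process, Halpern iteration, strong convergence, Green matrix, hybrid method, equilibrium problem, variational inequality}

\begin{abstract}
We study all iterative schemes for nonexpansive mappings in Hilbert space in which each iterate is a prescribed convex combination of the starting point and of earlier values of the mappings. We prove that such a scheme converges strongly for every problem if and only if it converges weakly for every problem and the limiting row of its Green matrix is not invariant. The limit is then the metric projection of an explicit anchor onto the solution set. For one averaged mapping, we obtain three conditions on the coefficients that are necessary and sufficient for strong convergence of Mann's general matrix process. It follows that no strongly convergent scheme of this kind has summable errors, even for a linear contraction of the real line. We also determine exactly which convex combinations can replace the projection step of the parallel hybrid method for equilibrium problems, variational inequalities and nonexpansive mappings.
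\end{abstract}

\maketitle

\section{Introduction}

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $F(T)$ for the fixed point set of a mapping $T$. For $0<\theta\le1$, the mapping $T$ is \emph{$\theta$-averaged} if $T=(1-\theta)I+\theta S$ with $S$ nonexpansive, and it is \emph{averaged} if this holds for some $\theta<1$. Monotone equilibrium problems and variational inequalities for inverse strongly monotone operators are fixed point problems for averaged mappings.

Krasnosel'skii--Mann iterations, such as the method of Takahashi and Toyoda \cite{TT}, converge weakly. Counterexamples to strong convergence have been found for several particular iterations \cite{GL,Gu,Hu}, and recently for the Ces\`aro means of firmly nonexpansive iterates \cite{BT}. Halpern \cite{Ha} obtained strong convergence by returning to the starting point at each step:
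\begin{equation}\label{eq:Halpern}
x_1=x,\qquad x_{n+1}=\alpha_nx+(1-\alpha_n)Tx_n .
\end{equation}
For averaged mappings, the conditions that Halpern showed to be necessary are also sufficient.

\begin{theorem}[\cite{CC,Su}]\label{th:old}
Let $S:C\to C$ be nonexpansive with a fixed point, and let $T=(1-\theta)I+\theta S$ with $0<\theta<1$. If $\{\alpha_n\}\subset(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then the sequence \eqref{eq:Halpern} converges strongly to $P_{F(T)}x$.
\end{theorem}

The iteration \eqref{eq:Halpern} has many variants, for one or several mappings; see, for example, \cite{Ba,BCM,IT,KX}. A second source of strong convergence is the hybrid method \cite{BC01,NT}, which projects the starting point onto an intersection of half-spaces. Following Anh and Chung \cite{AC}, Hieu \cite{Hi} gave a parallel hybrid method for finitely many equilibrium problems, variational inequalities and nonexpansive mappings.

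All these strongly convergent methods use an anchor, and their limit is its projection onto the solution set. We ask whether this is forced, and which schemes converge strongly. We answer these questions for the scheme
\begin{equation}\label{eq:scheme}
\begin{cases}
y_0=x\in C,\\
x_n=\sum_{j=0}^{n-1}\pi_{nj}y_j,\\
y_n=T_{\kappa_n}x_n,\quad n\ge1 .
\end{cases}
\end{equation}
Here $T_\kappa:C\to C$ are nonexpansive mappings with $F=\bigcap_\kappa F(T_\kappa)\ne\emptyset$. The labels $\kappa_n$ and the coefficients $\pi_{nj}\ge0$, $\sum_j\pi_{nj}=1$, are prescribed and otherwise arbitrary. For one mapping, this is the general mean value process of Mann \cite{Ma}. Every recursion
\begin{equation}\label{eq:recursion}
x_1=x,\qquad x_{n+1}=\sum_{i=1}^n\left(a_{ni}x_i+b_{ni}T_{\kappa_i}x_i\right)
\end{equation}
with nonnegative coefficients of sum one has the form \eqref{eq:scheme}. Multistep, cyclic and parallel averaging methods are included by listing each point at which a mapping is evaluated.

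Put $\pi_{nj}=0$ for $j\ge n\ge0$, let $\Pi=(\pi_{nj})$, and define the \emph{Green matrix}
\[
G=(g_{nj})=\Pi+\Pi^2+\Pi^3+\cdots .
\]
Each entry of $G$ is a finite sum. Consider the following conditions:
\begin{enumerate}
\item[(M1)] $\lim_{n\to\infty}\pi_{nj}=0$ for every $j\ge0$;
\item[(M2)] $h_j=\lim_{n\to\infty}g_{nj}$ exists for every $j\ge0$;
\item[(M3)] the row vector $\beta=h-h\Pi$ is not zero.
\end{enumerate}
After repeated evaluations have been merged (see Section 2), we prove that a scheme which always converges weakly to a point of $F$ satisfies (M1) and (M2), and that it always converges strongly if and only if (M3) holds. In that case $\beta$ is a probability vector and
\begin{equation}\label{eq:limit}
x_n\to P_Fu,\qquad u=\sum_{j\ge0}\beta_jy_j .
\end{equation}
Thus every strongly convergent scheme has an anchor $u$, whether or not it appears in the recursion. For one averaged mapping, (M1)--(M3) alone are necessary and sufficient for strong convergence. For several mappings, or for $\theta=1$, weak convergence remains part of our criterion, and we do not express it through the coefficients. Negative coefficients are not considered.

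Sufficient conditions for weak convergence of general Mann processes were given by Combettes and Pennanen \cite{CP}. The form \eqref{eq:scheme}, with rows read as transition probabilities, is used in \cite{BCC,CSV} to estimate residuals. The inequality from which our convergence proof starts is standard in the analysis of Halpern's iteration. The use of a slowly turning curve in counterexamples goes back to \cite{GL,Hu}; see also \cite{BT}. We know of no earlier characterization of strong convergence for general matrices.

Section 2 contains known facts and the properties of the Markov chain associated with $\Pi$. In Section 3 we prove the characterization, derive its consequences and apply it to the problem of \cite{Hi}.

\section{Preliminaries}

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. An operator $A:C\to H$ is \emph{$\alpha$-inverse strongly monotone} if $\ip{Av-Aw}{v-w}\ge\alpha\|Av-Aw\|^2$ for $v,w\in C$. We call $f:C\times C\to\mathbb R$ \emph{admissible} if $f(v,v)=0$, $f(v,w)+f(w,v)\le0$, $f(\cdot,w)$ is upper semicontinuous on segments, and $f(v,\cdot)$ is convex and lower semicontinuous. Set
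\begin{align*}
VI(A,C)&=\{v\in C:\ip{Av}{w-v}\ge0\ \text{for all }w\in C\},\\
EP(f)&=\{v\in C:f(v,w)\ge0\ \text{for all }w\in C\}.
\end{align*}

\begin{lemma}[\cite{BC,CH}]\label{lem:known}
\begin{enumerate}
\item[(i)] If $T:C\to H$ is nonexpansive, then $F(T)$ is closed and convex. If moreover $v_k\rightharpoonup v$ and $v_k-Tv_k\to0$, then $v\in F(T)$.
\item[(ii)] If $T$ is $\theta$-averaged and $q\in F(T)$, then
\[
\|Tv-q\|^2\le\|v-q\|^2-\tfrac{1-\theta}{\theta}\|v-Tv\|^2 .
\]
\item[(iii)] If $A$ is $\alpha$-inverse strongly monotone and $0<\lambda<2\alpha$, then $P_C(I-\lambda A)$ is averaged, with fixed point set $VI(A,C)$.
\item[(iv)] If $f$ is admissible, $r>0$ and $v\in H$, there is a unique $z=T_r^fv\in C$ such that $rf(z,w)+\ip{w-z}{z-v}\ge0$ for all $w\in C$. The mapping $T_r^f$ is $\frac12$-averaged, with fixed point set $EP(f)$.
\end{enumerate}
\end{lemma}

An index $j\ge1$ is \emph{repeated} if, for some $1\le i<j$, rows $i$ and $j$ of $\Pi$ coincide and $\kappa_i=\kappa_j$. Then $y_j=y_i$ for every problem. All other indices, including $0$, are \emph{new}. The scheme is \emph{reduced} if the column of each repeated index is zero; the same columns of $G$ then vanish. This is automatic if $\pi_{n,n-1}>0$ for all $n$. Any scheme can be reduced without changing $\{x_n\}$: for $j=2,3,\dots$ in turn, if $j$ is repeated, add column $j$ to the column of the first index that it repeats, and set column $j$ to zero.

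Let $\mathbb P_n$ and $\mathbb E_n$ refer to the Markov chain that starts at $n$, moves from $i\ge1$ to $j$ with probability $\pi_{ij}$, and stops at $0$. Its paths are strictly decreasing. Hence $g_{nj}$ is, for $j<n$, the probability of visiting $j$, and $0\le g_{nj}\le1$.

For $1\le N\le n$, let $Y$ be the last state $\ge N$ on the path, and let $Z$ be the first state $<N$. For a function $\phi$ of two states,
\begin{equation}\label{eq:exit}
\mathbb E_n\phi(Y,Z)=c_n+\sum_{i\ge N}g_{ni}c_i,
\qquad\text{where }c_i=\sum_{j<N}\pi_{ij}\phi(i,j).
\end{equation}
Put $\mu^N_{nj}=\mathbb P_n(Z=j)$. Since $G=\Pi+G\Pi$, we have for $j<N$
\begin{equation}\label{eq:mu}
\mu^N_{nj}=\pi_{nj}+\sum_{i\ge N}g_{ni}\pi_{ij}=g_{nj}-\sum_{i<N}g_{ni}\pi_{ij}.
\end{equation}

\begin{lemma}\label{lem:iterate}
Let $N\ge1$, and let real numbers $a_n,b_n,c_n$ satisfy $a_n\le c_n+\sum_{j\ge N}\pi_{nj}b_j$ for all $n\ge N$. Then
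\[
a_n\le c_n+\sum_{j\ge N}g_{nj}(c_j+b_j-a_j),\qquad n\ge N .
\]
The statement also holds with equalities in place of inequalities, and then for vectors as well.
\end{lemma}

\begin{proof}
Write $b_j=(b_j-a_j)+a_j$ in the hypothesis, bound each $a_j$ with $j<n$ by induction, and use $G=\Pi+\Pi G$.
\end{proof}

Let $y_0,y_1,\ldots\in H$ be arbitrary and $x_n=\sum_j\pi_{nj}y_j$. Lemma \ref{lem:iterate} and \eqref{eq:mu} give
\begin{equation}\label{eq:rep}
x_n=\sum_{j<N}\mu^N_{nj}y_j+\sum_{j\ge N}g_{nj}(y_j-x_j),\qquad n\ge N\ge1 .
\end{equation}
Put $D_n(q)=\|x_n-q\|^2-\|y_n-q\|^2$. By the convexity of $\|\cdot\|^2$, the same lemma with $N=1$ gives
\begin{equation}\label{eq:energy}
\|x_n-q\|^2+\sum_{j\ge1}g_{nj}D_j(q)\le\|y_0-q\|^2 .
\end{equation}

The next lemma is a zero--one law. It says that the chain started at infinity either comes down gradually or reaches a finite state in one jump.

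\begin{lemma}\label{lem:dichotomy}
Assume {\rm(M2)}. Then the limits $\mu^N_j=\lim_n\mu^N_{nj}$ exist and form a probability vector supported on $\{0,\dots,N-1\}$. For each $j$, the sequence $\{\mu_j^N\}_{N>j}$ decreases to $\beta_j$. Either $\beta=0$ or $\sum_j\beta_j=1$.
\end{lemma}

\begin{proof}
By \eqref{eq:mu}, $\mu^N_j=h_j-\sum_{i<N}h_i\pi_{ij}$ for $j<N$. This proves the first two assertions, and shows that $\beta_j\ge0$ and $b:=\sum_j\beta_j\le1$.

Fix $j<M$. Put $\phi(i)=\delta_{ij}$ for $i<M$ and $\phi(i)=\mu^M_{ij}$ for $i\ge M$. The Markov property gives $\mu^M_{nj}=\sum_i\mu^N_{ni}\phi(i)$ for $n\ge N\ge M$. Letting $n\to\infty$, we get
\[
\sum_i\mu^N_i\left(\phi(i)-\mu^M_j\right)=0 .
\]
The expression in parentheses tends to $0$ as $i\to\infty$, and the probability vectors $\mu^N$ converge to $\beta$ coordinatewise. We may therefore let $N\to\infty$ in the sum, which yields
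\[
b\,\mu^M_j=\beta_j+\sum_{i\ge M}\beta_i\mu^M_{ij}.
\]
As $M\to\infty$, this becomes $b\beta_j=\beta_j$. Hence $b=1$ unless $\beta=0$.
\end{proof}

\section{Main results}

We first prove that (M2) and (M3) force the limit \eqref{eq:limit}. The statement concerns sequences only, so it also applies when the mapping used at each step is selected adaptively.

\begin{theorem}\label{th:suff}
Assume {\rm(M2)} and {\rm(M3)}. Let $F\subset H$ be nonempty, closed and convex, let $y_0,y_1,\ldots\in H$, and put $x_n=\sum_j\pi_{nj}y_j$. Suppose that $D_n(q)\ge0$ for all $q\in F$ and $n\ge1$, and that one of the following holds:
\begin{enumerate}
\item[(a)] every weak cluster point of $\{x_n\}$ belongs to $F$;
\item[(b)] {\rm(M1)} holds, and $\widehat x\in F$ whenever, for some $q\in F$ and some subsequence, $D_{n_k}(q)\to0$ and $x_{n_k}\rightharpoonup\widehat x$.
\end{enumerate}
Then $x_n\to P_Fu$, where $u=\sum_j\beta_jy_j$.
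\end{theorem}

\begin{proof}
By \eqref{eq:energy}, the sequences $\{x_n\}$ and $\{y_n\}$ are bounded. By Lemma \ref{lem:dichotomy}, $\beta$ is a probability vector, so $u$ is well defined. After a translation and a dilation, we may assume that $P_Fu=0$ and $\|y_0\|\le1$. Then $0\in F$, the points $x_n,y_n,u$ lie in the unit ball, and
\[
\ip uq\le0\qquad(q\in F).
\]
Fix $\varepsilon\in(0,1)$, and choose $M\ge1$ with $\sum_{j\ge M}\beta_j\le\varepsilon$. As $\mu^N_j\ge\beta_j$ for $j<N$, we have
\begin{equation}\label{eq:tight}
\sum_j|\mu^M_j-\beta_j|\le2\varepsilon,\qquad \sum_{j\ge M}\mu^N_j\le\varepsilon\quad(N\ge M).
\end{equation}
The proof has four steps.

\smallskip\noindent
\textbf{Step 1.} We construct a correction $d_n\to0$ that makes all the vectors $y_j-d_j$, $j<M$, act on $F$ almost as $u$ does.

Let $L$ be the closed linear span of $F$. For $j<M$, choose $v_j\in\operatorname{span}F$ with $\|v_j-P_Ly_j\|\le\varepsilon$, and put $\bar v=\sum_{j<M}\mu^M_jv_j$. By \eqref{eq:tight}, $\|\bar v-P_Lu\|\le3\varepsilon$. Define
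\[
d_j=v_j-\bar v\quad(j<M),\qquad d_n=\sum_j\pi_{nj}d_j\quad(n\ge M).
\]
Then $\|d_n\|\le4$ for all $n$. By \eqref{eq:rep},
\[
d_n=\sum_{j<M}\mu^M_{nj}d_j\to\sum_{j<M}\mu^M_jd_j=0 .
\]
Put $\delta_N=\sup_{n\ge N}\|d_n\|$, so that $\delta_N\to0$. For $j<M$, the vector $w_j=y_j-P_Ly_j+P_Lu$ satisfies
\begin{equation}\label{eq:w}
\|w_j\|\le2,\qquad\|y_j-d_j-w_j\|\le4\varepsilon,\qquad\ip{w_j}q=\ip uq\le0\quad(q\in F).
\end{equation}

\smallskip\noindent
\textbf{Step 2.} We bound the total motion in the directions of the correction.

All the $d_n$ lie in a subspace $E$ spanned by finitely many points of $F$. For $q\in F$, we have $2\ip{x_j-y_j}q=D_j(0)-D_j(q)$. Hence, by \eqref{eq:energy},
\[
2\sum_{j\ge1}g_{nj}\left|\ip{x_j-y_j}q\right|\le\|y_0\|^2+\|y_0-q\|^2 .
\]
Since all norms on $E$ are equivalent,
\[
K:=\sup_n\sum_{j\ge1}g_{nj}\|P_E(x_j-y_j)\|<\infty .
\]

\smallskip\noindent
\textbf{Step 3.} We estimate $z_n=x_n-d_n$.

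Let $n\ge N\ge M$. Then $z_n=\sum_j\pi_{nj}(y_j-d_j)$. Using $\|v+w\|^2\le\|v\|^2+2\ip w{v+w}$ and convexity, we get
\[
\|z_n\|^2\le\sum_{j\ge N}\pi_{nj}\|y_j-d_j\|^2+2\sum_{j<N}\pi_{nj}\ip{y_j-d_j}{z_n}.
\]
For $j\ge N$,
\[
\|y_j-d_j\|^2-\|z_j\|^2=-D_j(0)+2\ip{x_j-y_j}{d_j}\le2\delta_N\|P_E(x_j-y_j)\| .
\]
Lemma \ref{lem:iterate}, \eqref{eq:exit} and Step 2 now give
\begin{equation}\label{eq:main}
\|z_n\|^2\le2K\delta_N+2\,\mathbb E_n\ip{y_Z-d_Z}{z_Y},
\end{equation}
where $Y$ and $Z$ refer to the level $N$. Let
\[
B=\Big\{i\ge1:\max_{j<M}\ip{w_j}{x_i}>\varepsilon\Big\}.
\]
We have $\|y_Z-d_Z\|\le5$ and $\|z_Y-x_Y\|\le\delta_N$. Hence \eqref{eq:w} implies
\begin{equation}\label{eq:split}
\mathbb E_n\ip{y_Z-d_Z}{z_Y}\le5\delta_N+5\,\mathbb P_n(Z\ge M)+5\varepsilon+2\,\mathbb P_n(Y\in B,\ Z<M).
\end{equation}
By \eqref{eq:tight}, $\lim_n\mathbb P_n(Z\ge M)\le\varepsilon$.

\smallskip\noindent
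\textbf{Step 4.} We show that $\sup_{n\ge N}\mathbb P_n(Y\in B,\ Z<M)\to0$ as $N\to\infty$.

By \eqref{eq:w}, no subsequence of $\{x_i\}_{i\in B}$ converges weakly to a point of $F$. In case (a), the set $B$ is therefore finite, and the claim follows from $Y\ge N$. In case (b), there is $\rho>0$ such that $D_i(0)\ge\rho$ for all but finitely many $i\in B$. For large $N$, \eqref{eq:energy} then gives $\sum_{i\in B,\,i\ge N}g_{ni}\le1/\rho$. By \eqref{eq:exit},
\[
\mathbb P_n(Y\in B,\ Z<M)\le\Big(1+\frac1\rho\Big)\sup_{i\ge N}\sum_{j<M}\pi_{ij},
\]
and the right-hand side tends to $0$ by (M1).

Let $n\to\infty$ and then $N\to\infty$ in \eqref{eq:main} and \eqref{eq:split}. Since $d_n\to0$, we obtain $\limsup_n\|x_n\|^2\le20\varepsilon$. As $\varepsilon$ is arbitrary, $x_n\to0=P_Fu$.
\end{proof}

We turn to the converse. Fix $\theta\in(0,1]$. Call the scheme \eqref{eq:scheme} \emph{weakly} (respectively, \emph{strongly}) \emph{$\theta$-convergent} if, for every family of $\theta$-averaged mappings $T_\kappa:\ell_2\to\ell_2$ with $F\ne\emptyset$ and every $x\in\ell_2$, the sequence $\{x_n\}$ converges weakly (respectively, strongly) to a point of $F$. Any space isometric to $\ell_2$ may be used in this definition.

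\begin{theorem}\label{th:main}
Let the scheme \eqref{eq:scheme} be reduced, and let $0<\theta\le1$.
\begin{enumerate}
\item[(i)] If the scheme is weakly $\theta$-convergent, then {\rm(M1)} and {\rm(M2)} hold.
\item[(ii)] The scheme is strongly $\theta$-convergent if and only if it is weakly $\theta$-convergent and {\rm(M3)} holds. In that case $\beta$ is a probability vector, and the limit is always $P_F\big(\sum_j\beta_jy_j\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that the scheme is weakly $\theta$-convergent. Steps 1--3 prove (i). If (M3) also holds, Theorem \ref{th:suff}(a) gives strong convergence and the formula for the limit. Steps 4--6 show that strong convergence fails if $\beta=0$.

\smallskip\noindent
\textbf{Step 1.} We prove (M1).

Take every $T_\kappa$ equal to $\omega I$, where $\omega=1-\theta/2$, and take $x\ne0$. Then $x_n=s_nx$ with $s_n>0$, and $s_n\to0$. Since $s_n\ge\pi_{n0}$ and $s_n\ge\omega s_j\pi_{nj}$ for $j\ge1$, (M1) follows.

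\smallskip\noindent
\textbf{Step 2.} We construct contractions for which different rows give different iterates.

Let $e_0,e_1,\ldots$ be an orthonormal basis, and put $y_0=e_0$. For $n\ge1$, define recursively $x_n=\sum_j\pi_{nj}y_j$ and
\begin{align*}
\varphi_n(v)&=\operatorname{dist}\big(v,\{0\}\cup\{x_i:1\le i<n,\ \kappa_i=\kappa_n\}\big),\\
y_n&=(1-\theta)x_n+\theta\sum_{k\le n,\ \kappa_k=\kappa_n}2^{-k}\varphi_k(x_n)e_k .
\end{align*}
Put $S_\kappa v=\sum_{k\ge1,\ \kappa_k=\kappa}2^{-k}\varphi_k(v)e_k$. Each $S_\kappa$ fixes $0$ and has Lipschitz constant at most $1/\sqrt3$. If $k>n$ and $\kappa_k=\kappa_n$, then $\varphi_k(x_n)=0$. Hence $\{x_n\}$ is the sequence \eqref{eq:scheme} for $T_\kappa=(1-\theta)I+\theta S_\kappa$. Here $F=\{0\}$, so $x_n\rightharpoonup0$.

Note that $x_n\in\operatorname{span}\{e_0,\dots,e_{n-1}\}$ and $y_n\in\operatorname{span}\{e_0,\dots,e_n\}$. We claim that $\ip{y_n}{e_n}>0$ for every new $n$. This is clear for $n=0$. If it holds for the new indices $j<n$, then the corresponding $y_j$ are linearly independent. Since the scheme is reduced, rows $1,\dots,n$ are the coordinates of $x_1,\dots,x_n$ with respect to these vectors. Therefore
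\begin{equation}\label{eq:generic}
x_n\ne0,\quad\text{and for $i<n$, $x_i=x_n$ only if rows $i$ and $n$ coincide.}
\end{equation}
If $n$ is new, it follows that $\varphi_n(x_n)>0$, so $\ip{y_n}{e_n}>0$. This proves the claim, and \eqref{eq:generic} holds for all $n$.

\smallskip\noindent
\textbf{Step 3.} We prove (M2).

We have $g_{n0}=1$ for $n\ge1$, and $g_{nj}=0$ for repeated $j$. Let $j\ge1$ be new. Since $x_n\rightharpoonup0$ and $x_j\ne0$, the number
\[
\rho=\operatorname{dist}\big(x_j,\{0\}\cup\{x_n:x_n\ne x_j\}\big)
\]
is positive. Put $\psi(v)=\frac12\max\{0,\rho-\|v-x_j\|\}$. On $\ell_2\oplus\mathbb R$, define
\[
\widetilde S_{\kappa_j}(v,t)=\big(S_{\kappa_j}v,\max\{t,\psi(v)\}\big),\qquad
\widetilde S_\kappa(v,t)=(S_\kappa v,t)\quad(\kappa\ne\kappa_j).
\]
These mappings fix $(0,0)$. They are nonexpansive, because the squared distance between the images of $(v,t)$ and $(v',t')$ is at most $(\frac13+\frac14)\|v-v'\|^2+|t-t'|^2$.

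Run the scheme from $(e_0,0)$ with the mappings $(1-\theta)I+\theta\widetilde S_\kappa$. The iterates and their images have the form $(x_n,t_n)$ and $(y_n,t_n')$, with $t_n,t'_n\ge0$. If $i\ge1$ is new and $i\ne j$, then either $\kappa_i\ne\kappa_j$, or $\psi(x_i)=0$ by \eqref{eq:generic}. In both cases $t_i'=t_i$. By \eqref{eq:rep} with $N=1$,
\[
t_n=g_{nj}(t_j'-t_j).
\]
In particular $t_j=0$, so $t_j'=\theta\rho/2$ and $t_n=\frac12\theta\rho\,g_{nj}$. The sequence $\{t_n\}$ converges by assumption, and hence so does $\{g_{nj}\}_n$.

\smallskip\noindent
\textbf{Step 4.} Suppose from now on that $\beta=0$. We introduce a sequence of half-spaces.

Let $\xi_0=0$ and $\xi_k=\xi_{k-1}+\frac1{3k}$. In $L^2(\mathbb R)$, put $q_k(t)=(4/\pi)^{1/4}e^{-2(t-\xi_k)^2}$. Then
\[
\ip{q_i}{q_k}=e^{-(\xi_i-\xi_k)^2},\qquad q_k\rightharpoonup0 .
\]
For $k\ge1$, set
\[
c_k=\ip{q_{k-1}}{q_k},\qquad\nu_k=q_k-c_kq_{k-1},\qquad H_k=\{v:\ip v{\nu_k}\ge0\}.
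\]
We have $\prod_kc_k=e^{-\pi^2/54}>3/4$ and
\begin{equation}\label{eq:sign}
\ip{\nu_k}{q_{m-1}}\ge0\qquad(1\le k\le m).
\end{equation}
Indeed, equality holds for $k=m$, while $\ip{q_k}{q_{m-1}}\ge\ip{q_{k-1}}{q_{m-1}}>0$ for $k<m$.

Put $\eta_m=\theta\,2^{-m-2}$. We shall choose integers $1\le N_1<N_2<\cdots$ and set
\[
\gamma_m=\frac{\eta_m}{2N_m},\qquad U_m=I+\sum_{k=1}^m\gamma_k(P_{H_k}-I)\quad(0\le m\le\infty).
\]
Since $\sum\gamma_k\le\theta$, each $U_m$ is $\theta$-averaged and fixes $0$. Since $\|P_{H_k}v\|<\|v\|$ for $v\notin H_k$, we have $F(U_m)=\bigcap_{k\le m}H_k$.

Let $x_n^m,y_n^m$ be the points \eqref{eq:scheme} obtained from $x=q_0$ when every $T_\kappa$ equals $U_m$. They lie in the unit ball, on which $\|P_{H_k}v-v\|\le1$. Induction on $n$ gives, for $m<m'\le\infty$,
\begin{equation}\label{eq:perturb}
\max\big\{\|x_n^{m'}-x_n^m\|,\ \|y_n^{m'}-y_n^m\|\big\}\le n\sum_{m<k\le m'}\gamma_k .
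\end{equation}
For finite $m$, these points lie in $\operatorname{span}\{q_0,\dots,q_m\}$. Weak convergence of the scheme therefore implies that $x_n^m$ and $y_n^m$ converge in norm to a point $v_m\in F(U_m)$. Clearly $v_0=q_0$.

\smallskip\noindent
\textbf{Step 5.} We choose the $N_m$ so that $\ip{v_m}{q_m}\ge1/2$ for all $m$.

Suppose that $U_{m-1}$ has been defined. By Lemma \ref{lem:dichotomy}, the probability vectors $\mu^N$ tend to $\beta=0$ coordinatewise. Thus we can choose $N_m$, larger than its predecessors, such that
\begin{equation}\label{eq:choice}
\|x^{m-1}_{N_m}-v_{m-1}\|\le\eta_m,\qquad
\Big\|\sum_{j<N_m}\mu_j^{N_m}y_j^{m-1}-v_{m-1}\Big\|\le\frac{\eta_m}2 .
\end{equation}
This defines $U_m$. Each $y_j^m-x_j^m$ is a nonnegative combination of $\nu_1,\dots,\nu_m$. By \eqref{eq:rep} and \eqref{eq:sign},
\[
\ip{x_n^m}{q_{m-1}}\ge\sum_{j<N_m}\mu^{N_m}_{nj}\ip{y_j^m}{q_{m-1}},\qquad n\ge N_m .
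\]
By \eqref{eq:perturb}, $\|y_j^m-y_j^{m-1}\|\le\eta_m/2$ for $j<N_m$. Letting $n\to\infty$ and using \eqref{eq:choice}, we find
\[
\ip{v_m}{q_{m-1}}\ge\ip{v_{m-1}}{q_{m-1}}-\eta_m .
\]
Since $v_m\in H_m$,
\[
\ip{v_m}{q_m}\ge c_m\ip{v_m}{q_{m-1}}\ge c_m\ip{v_{m-1}}{q_{m-1}}-\eta_m .
\]
Consequently, $\ip{v_m}{q_m}\ge\prod_kc_k-\sum_k\eta_k\ge1/2$.

\smallskip\noindent
\textbf{Step 6.} We show that $\{x_n^\infty\}$ does not converge strongly.

By \eqref{eq:perturb}, $\|x^\infty_{N_m}-x^{m-1}_{N_m}\|\le N_m\sum_{k\ge m}\gamma_k\le\eta_m$. Together with \eqref{eq:choice} and Step 5, this gives
\[
\ip{x^\infty_{N_m}}{q_{m-1}}\ge\tfrac12-2\eta_m .
\]
If $\{x_n^\infty\}$ converged strongly, the left-hand side would tend to $0$, because $q_m\rightharpoonup0$. Hence the scheme is not strongly $\theta$-convergent.
\end{proof}

\begin{remark}
When a weakly convergent scheme has $\beta=0$, averaging its iterates afterwards does not help. Let $z_k$ be prescribed finite convex combinations of the $x_n$, in which the weight of each $x_n$ tends to $0$. In Step 5, first choose $k_m\ge m$ such that $z_{k_m}$, computed for $U_{m-1}$, is within $\eta_m$ of $v_{m-1}$. Then take $N_m$ larger than all indices occurring in $z_{k_m}$. Step 6 now applies to $z_{k_m}$. For Ces\`aro means of Picard iterates, failure of strong convergence was proved in \cite{BT}.
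\end{remark}

For one averaged mapping, the criterion involves only the matrix.

\begin{theorem}\label{th:Mann}
Let \eqref{eq:scheme} be a reduced scheme for one mapping, and let $0<\theta<1$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] the scheme is strongly $\theta$-convergent;
\item[(ii)] {\rm(M1)}, {\rm(M2)} and {\rm(M3)} hold;
\item[(iii)] for every $H$ and $C$, every averaged $T:C\to C$ with $F(T)\ne\emptyset$ and every $x\in C$, the sequence $\{x_n\}$ converges strongly to a fixed point of $T$.
\end{enumerate}
The limit in {\rm(iii)} is $P_{F(T)}\big(\sum_j\beta_jy_j\big)$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii) by Theorem \ref{th:main}. Assume (ii). By Lemma \ref{lem:known}(ii), there is $c>0$ such that $D_n(q)\ge c\|x_n-Tx_n\|^2$ for $q\in F(T)$. By Lemma \ref{lem:known}(i), condition (b) of Theorem \ref{th:suff} holds. This gives (iii) and the formula for the limit.
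\end{proof}

For Halpern's iteration, $g_{nj}=\prod_{i=j}^{n-1}(1-\alpha_i)$ when $1\le j<n$. If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then (M1) holds and $h=\beta=(1,0,0,\dots)$, and we recover Theorem \ref{th:old}. The restriction $\theta<1$ cannot be dropped in Theorem \ref{th:Mann}. Indeed, take $\alpha_n=1/n$ for even $n$, $\alpha_n=0$ for odd $n$, and $T=-I$. Then $x_n=(-1)^{n-1}x$.

Strong convergence on all problems limits the speed of a scheme on the simplest one.

\begin{corollary}\label{cor:slow}
Let the scheme \eqref{eq:scheme} be strongly $\theta$-convergent for some $\theta\in(0,1]$. Apply it on $\mathbb R$, with $x=1$ and every $T_\kappa$ equal to $\omega I$, where $0<\omega<1$. Then $\sum_nx_n=\infty$. In particular, the convergence to $0$ is not linear.
\end{corollary}

\begin{proof}
We may assume that the scheme is reduced. By Theorem \ref{th:main}, $\beta_j>0$ for some $j$. By \eqref{eq:mu} and Lemma \ref{lem:dichotomy}, $\beta_j\le\mu^N_j\le\sum_{i\ge N}\pi_{ij}$ for every $N>j$. Hence $\sum_n\pi_{nj}=\infty$. Finally, $x_n\ge\pi_{nj}y_j$ and $y_j>0$.
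\end{proof}

This bound is sharp. If $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_{n+1}/\alpha_n\to1$, then Halpern's iteration satisfies $x_{n+1}\le\alpha_n+\omega x_n$, so $x_n=O(\alpha_n)$. In contrast, the unrelaxed hybrid method \cite{NT} gives $x_{n+1}=\frac{1+\omega}2x_n$ on this problem, and it converges strongly on all problems. By Corollary \ref{cor:slow}, no scheme with prescribed convex coefficients has both properties.

\begin{corollary}\label{cor:forget}
Suppose that the coefficients of \eqref{eq:recursion} satisfy
\[
\sum_{n\ge i}(a_{ni}+b_{ni})<\infty\qquad\text{for every }i\ge1 .
\]
Then the scheme is not strongly $\theta$-convergent for any $\theta\in(0,1]$.
\end{corollary}

\begin{proof}
Suppose the contrary. Then the reduced form of the scheme satisfies (M1)--(M3). By (M1), no row occurs infinitely often. Reduction therefore merges only finitely many of the columns $(b_{ni})_n$ into each new column, and it preserves our hypothesis. So we may assume that the scheme is reduced.

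Fix $j<M<N$. Put $\zeta_i=\pi_{ij}$ for $1\le i<N$ and $\zeta_i=\mu^N_{ij}$ for $i\ge N$. In both cases $\zeta_i=\pi_{ij}+\sum_{k\ge N}\pi_{ik}\zeta_k$. With $b_{n0}=0$, we have $\pi_{n+1,k}=\sum_ia_{ni}\pi_{ik}+b_{nk}$, and thus
\begin{equation}\label{eq:zeta}
\zeta_{n+1}=\sum_{i=1}^na_{ni}\zeta_i+\sum_{i=N}^nb_{ni}\zeta_i+b_{nj},\qquad n\ge N-1 .
\end{equation}
It follows that $\zeta_{n+1}\le\max_{M\le i\le n}\zeta_i+\sum_{1\le i<M}(a_{ni}+b_{ni})$. Hence
\[
\beta_j\le\mu^N_j\le\sup_{i\ge M}\pi_{ij}+\sum_{n\ge N-1}\ \sum_{1\le i<M}(a_{ni}+b_{ni}).
\]
Letting $N\to\infty$ and then $M\to\infty$, we get $\beta_j=0$ for every $j$. This contradicts (M3).
\end{proof}

Corollary \ref{cor:forget} covers every recursion that uses each point only finitely many times. Consider, for example, Halpern's iteration with a moving anchor,
\[
x_{n+1}=\alpha_nx_{m(n)}+(1-\alpha_n)Tx_n,\qquad1\le m(n)\le n .
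\]
If $m(n)\to\infty$, however slowly, no choice of $\{\alpha_n\}\subset[0,1]$ gives strong convergence for all averaged mappings. On the other hand, let $\alpha_n=1/(n+1)$, and let $2^{m(n)-1}$ be the largest power of $2$ dividing $n$. Then (M1) holds, and \eqref{eq:zeta} reads $(n+1)\zeta_{n+1}=n\zeta_n+\zeta_{m(n)}$ for $n\ge N$. Thus $\zeta_n\to\sum_i2^{-i}\zeta_i$. By \eqref{eq:mu}, this gives (M2), and $\beta_j=\sum_i2^{-i}\pi_{ij}$. So $x_n\to P_{F(T)}\big(\sum_{i\ge1}2^{-i}x_i\big)$ for every averaged $T$ with a fixed point.

We finally return to the problem of \cite{Hi}. Let $\{f_l\}$, $\{A_k\}$ and $\{S_i\}$ be finite families of admissible bifunctions, $\alpha$-inverse strongly monotone operators and nonexpansive self-mappings of $C$, and suppose that
\[
F=\bigcap_lEP(f_l)\cap\bigcap_kVI(A_k,C)\cap\bigcap_iF(S_i)\ne\emptyset .
\]
We keep the three parallel stages of \cite{Hi}, with constant parameters, and replace the hybrid projection by a convex combination.

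\begin{algorithm}\label{alg}
Choose $y_0\in C$, $r>0$, $\lambda\in(0,2\alpha)$ and $\sigma\in(0,1)$. For $n=1,2,\dots$, perform the following steps.

\noindent\textbf{Step 1.} Set $x_n=\sum_{j<n}\pi_{nj}y_j$.

\noindent\textbf{Step 2.} Compute all $z_n^l=T_r^{f_l}x_n$ in parallel, and let $\bar z_n$ be one farthest from $x_n$.

\noindent\textbf{Step 3.} Compute all $w_n^k=P_C(\bar z_n-\lambda A_k\bar z_n)$ in parallel, and let $\bar w_n$ be one farthest from $x_n$.

\noindent\textbf{Step 4.} Compute all $y_n^i=\sigma\bar w_n+(1-\sigma)S_i\bar w_n$ in parallel, and let $y_n$ be one farthest from $x_n$.
\end{algorithm}

\begin{theorem}\label{th:parallel}
Let $\Pi$ be the matrix of a reduced scheme for one mapping. The sequence $\{x_n\}$ of Algorithm \ref{alg} converges strongly to a point of $F$, for every problem as above and every starting point, if and only if {\rm(M1)}--{\rm(M3)} hold. The limit is then $P_F\big(\sum_j\beta_jy_j\big)$.
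\end{theorem}

\begin{proof}
For necessity, take $C=H=\ell_2$, the zero bifunction, the zero operator and a single nonexpansive mapping $S$. Then $y_n=\sigma x_n+(1-\sigma)Sx_n$, and Theorem \ref{th:Mann} applies with $\theta=1-\sigma$.

For sufficiency, Lemma \ref{lem:known} shows that $F$ is closed and convex, and that there is $c>0$ such that
\[
D_n(q)\ge c\left(\|x_n-\bar z_n\|^2+\|\bar z_n-\bar w_n\|^2+\|\bar w_n-y_n\|^2\right),\qquad q\in F .
\]
Suppose that $D_n(q)\to0$ and $x_n\rightharpoonup\widehat x$ along a subsequence. Along it, the distances from $x_n$ to $\bar z_n$, $\bar w_n$ and $y_n$ tend to $0$. By the farthest point rule, so do the distances from $x_n$ to all $z_n^l$, $w_n^k$ and $y_n^i$. Hence $\bar z_n\rightharpoonup\widehat x$, $\bar w_n\rightharpoonup\widehat x$, and
\[
x_n-T_r^{f_l}x_n\to0,\qquad\bar z_n-P_C(I-\lambda A_k)\bar z_n\to0,\qquad\bar w_n-S_i\bar w_n\to0
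\]
for all $l,k,i$. By Lemma \ref{lem:known}, $\widehat x\in F$. Theorem \ref{th:suff}(b) now gives the conclusion.
\end{proof}

\end{document}
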